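\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm,fullpage,natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathop{}\!\textnormal{P}}
\newcommand{\E}{\mathop{}\!\textnormal{E}}
\newcommand{\sE}{\mathop{}\!\mathbb{E}_n}
\newcommand{\Cov}{\mathop{}\!\textnormal{Cov}}
\newcommand{\sCov}{\mathop{}\!\mathbb{C}\textnormal{ov}_n}
\newcommand{\Var}{\mathop{}\!\textnormal{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}_{\textnormal{P}}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\tCF}{\tau^{\textnormal{CF}}_{\hat{w}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Asymptotic Normality\\
for Compliance-Weighted IV Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

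\maketitle

\begin{abstract}
Instrumental variables (IV) estimates can be made more precise by weighting observations by their estimated compliance.
\citet{CS} show that if the weights are cross-fitted and converge in mean square, at any rate, then the weighted IV estimator is asymptotically Normal around a sample-dependent weighted local average treatment effect (LATE), however heterogeneous the treatment effects are.
We give a shorter, self-contained proof of this theorem.
It rests on an exact identity that writes the estimation error as a consistently estimated coefficient vector times a single centered average.
Neither the ratio form of the estimator nor the regression on estimated weights then leaves a remainder term.
The same argument yields standard errors and applies to non-binary treatments and instruments.
\end{abstract}

\section{Introduction}

Instrumental variables (IV) regression learns about treatment effects only from units that respond to the instrument.
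When baseline covariates predict who responds, giving those units more weight can reduce variance.
The weights have to be estimated, however, and with heterogeneous effects their estimation error moves the estimand, possibly by much more than $1/\sqrt{n}$.

The main theorem of \citet[Propositions~7 and~8]{CS} addresses this problem by centering the estimator $\hat{\tau}$ at $\tCF$, the local average treatment effect (LATE) weighted by the average of the cross-fitted weight functions.
Around this target, $\hat{\tau}$ has the same Normal limit as if the limiting weights were known.
The estimated weight enters three times: in the instrument, as a control variable, and in the estimand.
The original proof keeps track of the resulting errors term by term.

In this paper, we handle all three at once.
Let $U$ collect the outcome, the treatment, and the controls, and let $G$ be $U$ multiplied by the centered, weighted instrument.
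Write the fitted IV residual as $\hat{\theta}'U$.
By definition of the estimator, $\hat{\theta}$ is orthogonal to the sample mean of $G$.
By random assignment, the population mean of $G$ at the fitted weights, averaged over folds, is the first stage times $(\tCF,1,\0')'$.
Subtracting gives
\begin{align*}
    \text{first stage} \times (\hat{\tau} - \tCF)
    = \hat{\theta}'\,(\text{sample mean of $G$} - \text{population mean of $G$}),
\end{align*}
with no approximation.
The theorem then follows from consistency of $\hat{\theta}$ and a central limit theorem for one average.

\paragraph{Related literature.}
Compliance weighting goes back at least to \citet{JB} and is also studied by \citet{HK}.
The estimator, the estimand, and the limit theorem considered here are those of \citet{CS}.

\citet{CCL} give a short proof of asymptotic Normality for IV with cross-fitted instruments.
In their linear model every instrument identifies the same coefficient, so the estimand does not move.
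\citet{Yu} allows for heterogeneous effects and conditionally exogenous instruments, and obtains inference on a learner-dependent target under rate conditions.
\citet{Fava25} proves a central limit theorem for general split-sample Z-estimators with data-dependent targets and no rate conditions.
Stacking the IV and least-squares equations places the present estimator in that class, but that route goes through a limit theorem for split-sample empirical processes.
\citet{Fava26} treats cross-fitted scores that have no deterministic limit, a case we do not consider.

The ingredients of our argument are familiar.
Lemma~\ref{lem:clt} is the standard conditioning argument for cross-fitting, found in various forms in \citet{Hubbard}, \citet{DML}, \citet[Lemma~2]{KBG}, and \citet[Lemma~1]{CS}; we prove it in full and claim no novelty for it.
Studying a ratio through its linear estimating equation is the idea of \citet{AR} and \citet{Fieller}, and our identity is a variant of the textbook formula for the error of a just-identified IV estimator.
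That adjustment coefficients need only be consistent under randomization is known from the analysis of experiments \citep[e.g.][]{Tsiatis}.

\paragraph{Contribution.}
Our contribution is the arrangement of the proof.
The original argument starts from a lemma with three limit statements and expands a difference of two ratios.
It then replaces sample by population residuals, for the outcome and again for the treatment, which involves five auxiliary averages at the $\sqrt{n}$ scale, and finally bounds a product remainder.
By evaluating the population moments at the \emph{sample} coefficients, we remove the expansion, the replacement of residuals, and the product remainder.
The only approximation left at the $\sqrt{n}$ scale is one conditional second-moment bound.
We use no delta method and no empirical-process theory.
Finite second moments also take the place of the bounded conditional moments in the original lemma.

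\section{Weighted IV Estimands and Their Moment Vector}
\label{sec:setup}

We observe $n$ iid draws of an outcome $Y$, a binary treatment $D$, a binary instrument $Z$, and covariates $X$.
As in \citet{IA}, $Y=Y(D)$ and $D=D(Z)$ with $D(1) \geq D(0)$.
The instrument is independent of $(Y(1),Y(0),D(1),D(0),X)$, with mean $p \in (0,1)$ and variance $s=p(1-p)$.
The compliance score and the conditional LATE are
\begin{align*}
    \alpha(x) &= \P(D(1)>D(0) \mid X=x),
    &
    \tau(x) &= \E[Y(1)-Y(0) \mid D(1)>D(0), X=x],
\end{align*}
with $\tau(x)=0$ where $\alpha(x)=0$.
Since $\E[(Z-p)A|X] = s\,(\E[A|Z{=}1,X]-\E[A|Z{=}0,X])$ for any integrable $A$,
\begin{align}
    \label{eqn:model}
    \E[(Z-p)Y|X] &= s\,\alpha(X)\tau(X),
    &
    \E[(Z-p)D|X] &= s\,\alpha(X),
    &
    \E[Z-p|X] &= 0.
\end{align}
For a weight function $v$, the weighted first stage and the weighted LATE are
\begin{align*}
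    q(v) &= s \E[\alpha(X)\, v(X)],
    &
    \tau_v &= \frac{\E[\alpha(X)\, v(X)\, \tau(X)]}{\E[\alpha(X)\, v(X)]}.
\end{align*}
Given a fixed, possibly empty, vector $c(X)$ of additional controls, we define
\begin{align*}
    R_v &= (1, v(X), c(X)')',
    &
    U_v &= (Y, D, R_v')',
    &
    G_v &= v(X)\,(Z-p)\, U_v.
\end{align*}
Because $R_v$ is a function of $X$, \eqref{eqn:model} gives
\begin{align}
    \label{eqn:mean}
    m(v) = \E[G_v]
    = s \begin{pmatrix} \E[\alpha(X)\, v(X)\, \tau(X)] \\ \E[\alpha(X)\, v(X)] \\ \0 \end{pmatrix}
    = q(v) \begin{pmatrix} \tau_v \\ 1 \\ \0 \end{pmatrix},
\end{align}
where the last form requires $q(v) \neq 0$.
In particular, $m(v)$ is linear in $v$, although $G_v$ is not.
When $v$ is estimated, $q(v)$, $\tau_v$, and $m(v)$ integrate over a new draw and hold $v$ fixed.

\section{Consistency and Inference with Cross-Fitted Weights}
\label{sec:results}

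In this section we define the estimators and state the results, which we prove in Appendices~\ref{sec:lemma} and~\ref{sec:proofs}.
The sample is divided into $k$ folds, and observation $i$ in fold $j(i)$ receives the weight $W_i=\hat{w}_{-j(i)}(X_i)$.
We write $R,U,G$ for the vectors above formed with $W$ in place of $v(X)$.
The cross-fitted estimand is
\begin{align*}
    \tCF &= \tau_{\bar{w}},
    &
    \bar{w} &= \frac{1}{k}\sum_{j=1}^k \hat{w}_{-j}.
\end{align*}
We use the following conditions:
\begin{enumerate}
    \item \underline{Cross-fitting}: The number $k$ is fixed. The folds are chosen independently of the data and have sizes $n_j = n/k + \Oh(\sqrt{n})$. Each $\hat{w}_{-j}$ is fitted without the observations in fold $j$.
    \item \underline{Convergence}: For some $w \geq 0$ and all $j$, $\E[(\hat{w}_{-j}(X)-w(X))^2] \rightarrow 0$, averaging over the fit and an independent $X$.
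    \item \underline{Moments and rank}: $\E\|U_w\|^2<\infty$, the matrix $\E[R_w R_w']$ is invertible, and $q(w) \neq 0$.
    \item \underline{Bounded weights}: $|\hat{w}_{-j}| \leq K$ for a constant $K$.
\end{enumerate}
Conditions~1 and~2 are the hypotheses of \citet{CS}, with an explicit tolerance for unequal folds.
Conditions~3 and~4 spell out their ``regularity conditions'': their proof assumes bounded weights and a well-conditioned population regression, and $\tau_w$ is undefined if $q(w)=0$.
Appendix~\ref{sec:lemma} also covers unbounded weights.

Write $\sE$ and $\sCov$ for the sample mean and covariance, and $\sCov^{\hat{w}}$ for the sample covariance with weights $W_i$.
The interacted and the weighted IV estimators are
\begin{align*}
    \hat{\tau}^{\hat{h}} &= \frac{\sCov(Y,(Z-\sE[Z])W)}{\sCov(D,(Z-\sE[Z])W)},
    &
    \hat{\tau}_{\hat{w}} &= \frac{\sCov^{\hat{w}}(Y,Z)}{\sCov^{\hat{w}}(D,Z)}.
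\end{align*}
For inference, $Y$ and $D$ are replaced by their least-squares residuals $\ddot{Y}$ and $\ddot{D}$ on $R$.
Either residual $A$ satisfies $\sE[A]=\sE[WA]=0$, so that
$\sCov(A,(Z-\sE[Z])W) = \sE[W(Z-p)A] = \sE[W]\sCov^{\hat{w}}(A,Z)$.
After residualization, both estimators therefore equal
\begin{align}
    \label{eqn:estimator}
    \hat{\tau} = \frac{\sE[W(Z-p)\ddot{Y}]}{\sE[W(Z-p)\ddot{D}]},
\end{align}
and computing them does not require knowledge of $p$.

Finally, let $\hat{\beta}$ be the sample regression coefficient of $Y-\hat{\tau}D$ on $R$, and let $\beta$ be the population regression coefficient of $Y-\tau_w D$ on $R_w$.
The corresponding residuals are
\begin{align*}
    \hat{\varepsilon} &= \hat{\theta}'U = \ddot{Y}-\hat{\tau}\ddot{D},
    &
    \hat{\theta} &= (1,-\hat{\tau},-\hat{\beta}')',
    \\
    \varepsilon &= \theta'U_w,
    &
    \theta &= (1,-\tau_w,-\beta')'.
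\end{align*}
The proofs show that all ratios and inverses exist with probability tending to one; otherwise they may be defined arbitrarily.

\begin{proposition}[Consistency]
    \label{prop:consistency}
    Under Conditions~1--3, $\hat{\tau}^{\hat{h}}$, $\hat{\tau}_{\hat{w}}$, and their residualized version $\hat{\tau}$ converge in probability to $\tau_w$, and $\hat{\theta} \cp \theta$.
\end{proposition}

The main result describes the distribution around the cross-fitted estimand:

\begin{proposition}[Asymptotic Normality]
    \label{prop:normality}
    Under Conditions~1--4,
    \begin{align*}
        \sqrt{n}\,(\hat{\tau}-\tCF) &\cd \N(0,V_w),
        &
        V_w &= \frac{\E[w^2(X)\,\sigma^2(X)]}{p(1-p)\E^2[\alpha(X)\,w(X)]},
    \end{align*}
    where $\sigma^2(x) = (1-p)\E[\varepsilon^2|Z=1,X=x] + p\E[\varepsilon^2|Z=0,X=x]$.
\end{proposition}

These are Propositions~7 and~8 of \citet{CS}, and the choice $\hat{w}_{-j}=w$ gives the case of known weights.
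The vector $G$ also delivers their variance estimator:%
\footnote{With $D$ residualized, the formula printed in their Proposition~9 equals $\hat{V}\cdot(\sE[W])^2/\sE[W^2]$. Its normalizing factor $\sE[\hat{w}^2(X)]$ should read $(\sE[\hat{w}(X)])^2$, in which case it coincides with $\hat{V}$.}

\begin{proposition}[Robust standard errors]
    \label{prop:variance}
    Under Conditions~1--4, with $\hat{p}=\sE[Z]$,
    \begin{align*}
        \hat{V} = \frac{\sE[W^2 (Z-\hat{p})^2\, \hat{\varepsilon}^2]}{(\sE[W(Z-\hat{p})\ddot{D}])^2} \cp V_w.
    \end{align*}
\end{proposition}

\section{Examples}
\label{sec:examples}

This section shows that neither the rank condition nor the restriction on large weights can simply be deleted from Proposition~\ref{prop:normality}.
Let $X$ be uniform on $[0,1]$, $p=1/2$, $D=Z$, and $Y(1)=Y(0)=X$, with no additional controls.
Every weighted LATE is then zero.

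First, take $\hat{w}_{-j}(x)=1+x/n$ and $w=1$, so that only the invertibility of $\E[R_wR_w']$ fails.
Controlling for $W$ amounts to controlling for $X$, so $\ddot{Y}=0$ and $\hat{\tau}=0$.
Yet $\varepsilon=X-1/2$ and $V_w=1/3$.

Second, take $\hat{w}_{-j}(x)=x+n^{1/3}\,\mathbf{1}(x<1/n)$ and $w(x)=x$.
The mean-squared error is $n^{-1/3}$, and only Condition~4 fails.
With probability tending to $1/e$, exactly one $X_i$ lies below $1/n$.
On that event, the first three coordinates of $\sqrt{n}(\sE[G]-m(\bar{w}))$ are $\Oh(1)$, while the fourth, $\sqrt{n}\sE[W^2(Z-p)]$, is $\pm n^{1/6}/2+\Oh(1)$.
Since $\hat{\theta} \cp (1,0,0,-1)'$ and $q(\bar{w}) \rightarrow 1/8$, the identity~\eqref{eqn:identity} below shows that $\sqrt{n}\,\hat{\tau}$ is not even bounded in probability.

\section{Conclusion}

The cross-fitted compliance-weighted IV estimator and its sample-dependent estimand are determined by the sample and the population mean of the same vector.
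Random assignment makes the control coordinates of the population mean vanish for every weight function.
As a result, the estimated regression coefficients never have to be expanded, and the limit theorem of \citet{CS} reduces to Slutsky's lemma and the standard bound for a cross-fitted average.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{AR}
Anderson, T.~W. and H.~Rubin (1949).
Estimation of the parameters of a single equation in a complete system of stochastic equations.
\emph{Annals of Mathematical Statistics} 20, 46--63.

\bibitem[Chen et~al.(2021)]{CCL}
Chen, J., D.~L. Chen, and G.~Lewis (2021).
Mostly harmless machine learning: Learning optimal instruments in linear IV models.
arXiv:2011.06158.

\bibitem[Chernozhukov et~al.(2018)]{DML}
Chernozhukov, V., D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins (2018).
Double/debiased machine learning for treatment and structural parameters.
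\emph{The Econometrics Journal} 21, C1--C68.

\bibitem[Coussens and Spiess(2021)]{CS}
Coussens, S. and J.~Spiess (2021).
Improving inference from simple instruments through compliance estimation.
arXiv:2108.03726.

\bibitem[Fava(2025)]{Fava25}
Fava, B. (2025).
Training and testing with multiple splits: A central limit theorem for split-sample estimators.
arXiv:2511.04957.

\bibitem[Fava(2026)]{Fava26}
Fava, B. (2026).
Cross-fitting under nonregularity: Normality and inference via locality.
arXiv:2610.02944.

\bibitem[Fieller(1954)]{Fieller}
Fieller, E.~C. (1954).
Some problems in interval estimation.
\emph{Journal of the Royal Statistical Society, Series B} 16, 175--185.

\bibitem[Hubbard et~al.(2016)]{Hubbard}
Hubbard, A.~E., S.~Kherad-Pajouh, and M.~J. van~der Laan (2016).
Statistical inference for data adaptive target parameters.
\emph{International Journal of Biostatistics} 12, 3--19.

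\bibitem[Huntington-Klein(2020)]{HK}
Huntington-Klein, N. (2020).
Instruments with heterogeneous effects: Bias, monotonicity, and localness.
\emph{Journal of Causal Inference} 8, 182--208.

\bibitem[Imbens and Angrist(1994)]{IA}
Imbens, G.~W. and J.~D. Angrist (1994).
Identification and estimation of local average treatment effects.
\emph{Econometrica} 62, 467--475.

\bibitem[Joffe and Brensinger(2003)]{JB}
Joffe, M.~M. and C.~Brensinger (2003).
Weighting in instrumental variables and G-estimation.
\emph{Statistics in Medicine} 22, 1285--1303.

\bibitem[Kennedy et~al.(2020)]{KBG}
Kennedy, E.~H., S.~Balakrishnan, and M.~G'Sell (2020).
Sharp instruments for classifying compliers and generalizing causal effects.
\emph{Annals of Statistics} 48, 2008--2030. arXiv:1801.03635.

\bibitem[Tsiatis et~al.(2008)]{Tsiatis}
Tsiatis, A.~A., M.~Davidian, M.~Zhang, and X.~Lu (2008).
Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach.
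\emph{Statistics in Medicine} 27, 4658--4677.

\bibitem[Yu(2026)]{Yu}
Yu, F. (2026).
Identification and inference with machine-learned instruments.
arXiv:2607.17478.

\end{thebibliography}

\newpage
\appendix

\begin{center}
    \LARGE Appendix
\end{center}

\section{Extension to Real-Valued Treatment and Instrument}
\label{sec:general}

\citet[Appendix~A]{CS} also consider treatments and instruments that are not binary.
Our proofs cover this case as written:

\begin{proposition}[Real-valued treatment and instrument]
    \label{prop:general}
    Let $D$ and $Z$ be real-valued, with $Z$ independent of $X$, $p=\E[Z]$, $s=\Var(Z) \in (0,\infty)$, and $\E[Z^2(Y^2+D^2)]<\infty$.
    Define $\alpha$, the product $\alpha\tau$, and $\sigma^2$ by
    \begin{align*}
        \alpha(X) &= \frac{\Cov(D,Z|X)}{s},
        &
        \alpha(X)\tau(X) &= \frac{\Cov(Y,Z|X)}{s},
        &
        \sigma^2(X) &= \frac{\E[(Z-p)^2\varepsilon^2|X]}{s}.
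    \end{align*}
    Then Propositions~\ref{prop:consistency} and~\ref{prop:normality} hold with $s$ in place of $p(1-p)$.
\end{proposition}

\section{A Limit Theorem for the Moment Vector}
\label{sec:lemma}

\begin{lemma}
    \label{lem:clt}
    Under Conditions~1--4, $\sqrt{n}\,(\sE[G]-m(\bar{w})) \cd \N(\0,\Var(G_w))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
    Suppressing the argument $X$,
    \begin{align}
        \label{eqn:distance}
        \|G_v-G_w\|^2 = (v-w)^2\,(Z-p)^2 \left(Y^2+D^2+1+(v+w)^2+\|c\|^2\right).
    \end{align}
    At an independent draw, $\hat{w}_{-j}(X) \cp w(X)$, and both are bounded by $K$.
    Condition~3 and dominated convergence thus give
    \begin{align}
        \label{eqn:L2}
        \E\|G_w\|^2 &< \infty,
        &
        \E[\delta_j] &\rightarrow 0
        \quad\text{for}\quad
        \delta_j = \E\big[\|G_{\hat{w}_{-j}}-G_w\|^2 \,\big|\, \hat{w}_{-j}\big].
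    \end{align}
    Let $\mu_j=m(\hat{w}_{-j})-m(w)$.
    By linearity of $m$,
    \begin{align*}
        \sqrt{n}\,(\sE[G]-m(\bar{w}))
        = \sqrt{n}\,(\sE[G_w]-m(w))
        + \sum_{j=1}^k \frac{1}{\sqrt{n}} \bigg( \sum_{i:\,j(i)=j} (G_i-G_{w,i}) - \frac{n}{k}\,\mu_j \bigg).
    \end{align*}
    The first term has the stated limit by the central limit theorem for iid vectors.
    Given the partition into folds and $\hat{w}_{-j}$, the $n_j$ differences in fold $j$ are iid with mean $\mu_j$ and expected squared norm $\delta_j \geq \|\mu_j\|^2$.
    Adding variance and squared mean, the $j$-th term of the outer sum has conditional expected squared norm at most
    \begin{align*}
        \frac{n_j+(n_j-n/k)^2}{n}\;\delta_j \cp 0.
    \end{align*}
    By the conditional Markov inequality, each of these $k$ terms tends to zero in probability.
\end{proof}

Condition~4 enters our proofs only through~\eqref{eqn:L2}.
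By~\eqref{eqn:distance}, the results of Section~\ref{sec:results} therefore also hold for unbounded weights if $\E[Y^2+\|c(X)\|^2|X]$ is bounded, $\E[w^4(X)]<\infty$, and $\E[(\hat{w}^2_{-j}(X)-w^2(X))^2] \rightarrow 0$.
This is the setting of Lemma~1 of \citet{CS} when it is applied, as in their proof, to the weights and their squares.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:consistency}]
    Let $T=(U',Z,WZ)'$ and $T_w=(U_w',Z,w(X)Z)'$.
    Each observation is independent of the weight function applied to it, and $Z$ is independent of $X$, so
    \begin{align*}
        \E\big[\sE\|T-T_w\|^2\big]
        \leq \E[1+Z^2] \sum_{j=1}^k \E[(\hat{w}_{-j}(X)-w(X))^2] \rightarrow 0.
    \end{align*}
    By the Markov and Cauchy--Schwarz inequalities, $\sE[TT']-\sE[T_wT_w'] \cp 0$.
    The law of large numbers then gives $\sE[TT'] \cp \E[T_wT_w']$.

    The three estimators and $\hat{\beta}$ are rational functions of this matrix, so it suffices to evaluate them at the limit.
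    There, $\E[R_wR_w']$ is invertible, $\E[w(X)]>0$, and the weighted and unweighted means of $Z$ both equal $p$.
    Centering or residualizing $Y$ and $D$ has no effect, because $w(X)(Z-p)$ is orthogonal to $R_w$ by~\eqref{eqn:mean}.
    Each estimator therefore converges to $\E[w(X)(Z-p)Y]/\E[w(X)(Z-p)D]=\tau_w$, whose denominator is $q(w) \neq 0$.
    Consequently $\hat{\beta}=\sE[RR']^{-1}\sE[R\,(Y-\hat{\tau}D)] \cp \beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normality}]
    By Condition~2 and Cauchy--Schwarz, $q(\bar{w}) \cp q(w) \neq 0$.
    By~\eqref{eqn:estimator} and~\eqref{eqn:mean}, respectively,
    \begin{align*}
        \hat{\theta}'\sE[G] &= \sE[W(Z-p)(\ddot{Y}-\hat{\tau}\ddot{D})] = 0,
        &
        \hat{\theta}'m(\bar{w}) &= q(\bar{w})\,(\tCF-\hat{\tau}).
    \end{align*}
    Subtracting yields the exact identity
    \begin{align}
        \label{eqn:identity}
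        \sqrt{n}\,(\hat{\tau}-\tCF) = \frac{\hat{\theta}'}{q(\bar{w})}\;\sqrt{n}\,\big(\sE[G]-m(\bar{w})\big).
    \end{align}
    By Proposition~\ref{prop:consistency}, Lemma~\ref{lem:clt}, and Slutsky's lemma, the right-hand side converges in distribution to $\N(0,\Var(\theta'G_w)/q(w)^2)$.

    To evaluate the variance, note that $\theta'G_w=w(X)(Z-p)\varepsilon$ has mean $\theta'm(w)=0$.
    Conditioning on $Z$ gives $\E[(Z-p)^2\varepsilon^2|X]=s\,\sigma^2(X)$.
    The variance is therefore $s\E[w^2(X)\sigma^2(X)]/q(w)^2=V_w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
    By~\eqref{eqn:L2}, $\E[\sE\|G-G_w\|^2] \leq \sum_j \E[\delta_j] \rightarrow 0$.
    As for $T$ above, it follows that $\sE[GG'] \cp \E[G_wG_w']$, and hence
    \begin{align*}
        \sE[W^2(Z-p)^2\hat{\varepsilon}^2] = \hat{\theta}'\sE[GG']\,\hat{\theta}
        \cp \E[(\theta'G_w)^2] = q(w)^2\, V_w.
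    \end{align*}
    Replacing $p$ by $\hat{p}$ multiplies each summand by $\hat{p}^2/p^2$ or by $(1-\hat{p})^2/(1-p)^2$, both of which tend to one.
    In the denominator, $\sE[W(Z-\hat{p})\ddot{D}]=\sE[W(Z-p)\ddot{D}] \cp q(w)$ by the proof of Proposition~\ref{prop:consistency}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
    The relations~\eqref{eqn:model} and $\E[(Z-p)^2\varepsilon^2|X]=s\,\sigma^2(X)$ now hold by independence and by definition.
    The moment conditions make $\alpha(X)$ and $(Z-p)U_w$ square-integrable.
    The proofs of Lemma~\ref{lem:clt} and Propositions~\ref{prop:consistency} and~\ref{prop:normality} use the binary model in no other way.
\end{proof}

\end{document}
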